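\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newcommand{\mc}[1]{\mathcal{#1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\title{The Complexity Threshold of Fair Routing\\ for Every Class of Standard Latency Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who recommends routes wants low total latency, but users reject a route that is more than $\theta$ times longer than an alternative. Basu, Yang, Lianeas, Nikolova and Chen formalized this requirement in three ways: $\theta$-envy free flows, $\theta$-used Nash equilibria and $\theta$-positive Nash equilibria. They showed that a cheapest such flow is easy to find for large $\theta$, and proved NP-hardness of the first two problems for polynomial latencies and smaller $\theta$. They left open the third problem and the existence of near optimal approximations.

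We classify all three problems for every fixed $\theta$ and every class $\mc{L}$ of standard latency functions (finite, nonnegative, nondecreasing and differentiable, with $x\ell(x)$ convex). Let $\Gamma(\mc{L})$ be the supremum of $1+x\ell'(x)/\ell(x)$ over the class, divided by its infimum. If $\theta\ge\Gamma(\mc{L})$, every social optimum solves all three problems. If $1<\theta<\Gamma(\mc{L})$, each is NP-hard to approximate within a factor $1+\delta$, where $\delta>0$ depends on $\mc{L}$ and $\theta$; for envy free flows this extends to $\theta=1<\Gamma(\mc{L})$. The hardness needs only one commodity, an acyclic network and at most two functions of the class, and no closure property of the class is assumed. For affine latencies, we also show that the two equilibrium problems can be approximated within $32/27$ for every $\theta$.
\end{abstract}

\section{Introduction}

\subsection{Social Cost under a Fairness Requirement}
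The routing that minimizes total travel time in a congested network often sends some users on long detours. A Nash equilibrium avoids such detours, at the price of a larger total. A routing service can aim between the two: it fixes a tolerance $\theta\ge1$ and looks for the cheapest flow in which no route is more than $\theta$ times longer than the routes it is compared with.

Basu et al.~\cite{basu} distinguish three such comparisons. A $\theta$-envy free flow ($\theta$-EF) compares the routes in use with each other. A $\theta$-used Nash equilibrium ($\theta$-UNE) compares them with all routes. A $\theta$-positive Nash equilibrium ($\theta$-PNE) imposes the latter comparison on every route that can be assembled from edges that carry flow. For $\theta>1$, each of the three sets of flows can be nonconvex. This paper determines for which tolerances and latency functions one can nevertheless optimize over them efficiently.

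\subsection{Steepness and Spread}
The usual measure of a latency function $\ell$ in this context is its \emph{steepness} $1+x\ell'(x)/\ell(x)$, the ratio of marginal cost to latency. Let $\gamma(\mc{L})$ be its supremum over a class $\mc{L}$. The main complexity theorem of Basu et al.~\cite[Theorem~1]{basu} places the boundary between easy and hard at $\theta=\gamma(\mc{L})$. Its hardness part concerns $\theta$-EF and $\theta$-UNE flows. That part is stated for an arbitrary class and proved, by a reduction from PARTITION, for polynomials of bounded degree.

For general classes the boundary must lie elsewhere. If all latencies are multiples of $x^4$, then $\gamma(\mc{L})=5$, yet the social optimum is an exact equilibrium~\cite{dafermos}. What makes an optimum unfair is a \emph{difference} in steepness between edges. We therefore consider the \emph{spread} $\Gamma(\mc{L})$, the supremum of the steepness divided by its infimum, and show that it is the boundary for every class.

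\subsection{Related Work}
Jahn et al.~\cite{jahn} studied system optimal routing under constraints on the users' paths. Roughgarden~\cite{unfair} and Correa et al.~\cite{correa} bounded the unfairness of the social optimum by $\gamma(\mc{L})$. Su et al.~\cite{su} extended this bound to average unfairness; their tightness result assumes that the class contains the constant functions.

Correa et al.~\cite{correa} also proved that minimizing the maximum latency of a used path is NP-hard for affine latencies, and the hardness proof of Basu et al.\ builds on their construction. Jalota et al.~\cite{jalota} considered the variant in which positive paths are compared only with each other, and proposed a convex program that interpolates between equilibrium and optimum. For one commodity and $\theta=1$, this variant asks for the best equilibrium of a subnetwork, which Roughgarden~\cite{braess} showed to be NP-hard to approximate below $4/3$ for affine latencies.

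On the algorithmic side, Christodoulou et al.~\cite{cks} used modified potentials to find approximate equilibria whose cost meets the worst case price of stability. Cheng and Jiang~\cite{cheng} determined, for polynomial latencies, how much cheaper than an exact equilibrium an approximate one can be. Both results can be read as approximation guarantees for the problems studied here.

\subsection{Contribution}
Our main result (Theorem~\ref{thm:main} in Section~\ref{sec:complex}) is a dichotomy for every class $\mc{L}$ of standard latency functions. For $\theta\ge\Gamma(\mc{L})$, the social optimum solves all three problems. For $1<\theta<\Gamma(\mc{L})$, none of them has a polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even with a single commodity in an acyclic network. The same holds for $1$-EF flows whenever $\Gamma(\mc{L})>1$.

The first part is a short refinement of a known argument, and it enlarges the tractable range of \cite{basu} whenever the steepness is bounded away from $1$. The second part is the main work. It settles the complexity of the cheapest $\theta$-PNE, which is the first open problem of \cite{basu}. It also rules out the approximation schemes that would answer their second open problem, even if the tolerance may be exceeded by a small constant. The class need not contain constants or be closed under scaling. For instance, the problems are hard for every $\theta\in(1,5)$ when all edges have the same latency $1+x^4$. The same reduction shows that the maximum latency problem of Correa et al.\ has no approximation scheme when $\Gamma(\mc{L})>1$, unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:minmax}).

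The reduction of \cite{basu} asks whether a social optimum has a fair path decomposition, a question that they show to be easy for $\theta$-PNE. In our reduction the difficulty lies in choosing the edge loads. The gap it gives is a constant that depends on $\mc{L}$ and $\theta$, and we make no attempt to optimize it. In the other direction, for affine latencies we show that a known potential minimizer is within $32/27$ of the cheapest $\theta$-UNE and the cheapest $\theta$-PNE (Theorem~\ref{thm:affine} in Section~\ref{sec:design}).

\section{Preliminaries}

\subsection{Network and Flows}
\textbf{Network.} An instance consists of a directed graph, commodities $k$ with source $s_k$, sink $t_k$ and positive demand, and a latency function $\ell_e$ on each edge $e$. As in \cite{basu}, all latency functions are \emph{standard}: $\ell:[0,\infty)\to[0,\infty)$ is nondecreasing and differentiable, and $x\ell(x)$ is convex. A \emph{class} is any nonempty set of such functions. The \emph{depth} of an acyclic network is the largest number of edges on a path.

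\smallskip\noindent\textbf{Flows.} A flow $\bm f$ distributes the demand of each commodity $k$ over simple $s_k$--$t_k$ paths, and induces a load $x_e$ on each edge. A path is \emph{used} by commodity $k$ if it receives a positive share of its demand. An $s_k$--$t_k$ path is \emph{positive} for $k$ if each of its edges carries flow of $k$. Used paths are positive.

\subsection{Costs and Equilibria}
\textbf{Costs.} A path $\pi$ has latency $\ell_\pi=\sum_{e\in\pi}\ell_e(x_e)$, and a flow has cost $SC(\bm f)=\sum_e x_e\ell_e(x_e)$. A flow of minimum cost is a \emph{social optimum}. The \emph{marginal cost} of $\ell$ is $\ell^*(x)=\ell(x)+x\ell'(x)$. As the derivative of a differentiable convex function, $\ell^*$ is continuous and nondecreasing. Hence $\ell'$ is continuous on $(0,\infty)$, and $\ell(x)$ is the average of $\ell^*$ over $[0,x]$.

\smallskip\noindent\textbf{Equilibrium.} In a \emph{Nash equilibrium}, each used path is a shortest path of its commodity. The same is then true of each positive path \cite[Lemma~2]{basu}. Nash equilibria are the minimizers of the convex potential $\sum_e\int_0^{x_e}\ell_e$, and they all have the same cost. The social optima are the Nash equilibria for the latencies $\ell_e^*$ \cite{beckmann}.

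\begin{definition}[Spread]
The \emph{steepness} of $\ell$ at a load $x>0$ with $\ell(x)>0$ is $\ell^*(x)/\ell(x)\ge1$. Let $\gamma(\mc{L})$ and $\underline\gamma(\mc{L})$ be the supremum and the infimum of the steepness over all $\ell\in\mc{L}$ and all such loads. The \emph{spread} of $\mc{L}$ is
\[
\Gamma(\mc{L})=\gamma(\mc{L})/\underline\gamma(\mc{L})\in[1,\infty].
\]
If $\mc{L}$ contains only the zero function, all three quantities are $1$.
\end{definition}

\begin{example}
The polynomials with nonnegative coefficients whose terms have degrees between $i$ and $j$ have $\gamma=j+1$ and $\Gamma=(j+1)/(i+1)$. The class $\{1+x^j\}$, which consists of one function, has $\Gamma=j+1$.
\end{example}

\section{Solution Concepts}
\begin{definition}[Basu et al.~\cite{basu}]
Let $\theta\ge1$, and consider the inequality $\ell_\pi\le\theta\ell_{\pi'}$ for two paths of the same commodity. A flow is \emph{$\theta$-EF} if it holds whenever $\pi$ and $\pi'$ are used, a \emph{$\theta$-UNE} if it holds whenever $\pi$ is used, and a \emph{$\theta$-PNE} if it holds whenever $\pi$ is positive.
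\end{definition}

Thus $\theta\text{-PNE}\subseteq\theta\text{-UNE}\subseteq\theta\text{-EF}$, and all three sets contain the Nash equilibria. We keep the names that \cite{basu} gives to the three optimization problems.
\begin{enumerate}
\item[(P1)] Minimize the cost over the $\theta$-EF flows.
\item[(P2)] Minimize the cost over the $\theta$-UNE flows.
\item[(P3)] Minimize the cost over the $\theta$-PNE flows.
\end{enumerate}
For $\theta=1$, any Nash equilibrium solves (P2) and (P3).

\section{Threshold and Complexity}\label{sec:complex}
The following theorem covers all remaining cases. The class and the tolerance are fixed and are not part of the input.

\begin{theorem}\label{thm:main}
Let $\mc{L}$ be any class of standard latency functions, and let $\theta\ge1$.
\begin{enumerate}
\item If $\theta\ge\Gamma(\mc{L})$, then in every multi-commodity instance with latencies in $\mc{L}$, every social optimum solves (P1), (P2) and (P3). The problems are therefore solvable in polynomial time.\footnote{As in \cite{basu}, this presumes that separable convex functions can be minimized under linear constraints in polynomial time. The hardness results do not use this assumption.}
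\item If $\theta<\Gamma(\mc{L})$, there is $\delta>0$ such that it is NP-hard to approximate the optimal cost of (P1) within a factor $1+\delta$. If also $\theta>1$, the same holds for (P2) and (P3). This remains true for single commodity acyclic instances of bounded depth that use at most two fixed functions of $\mc{L}$.
\end{enumerate}
\end{theorem}

We prove the first part in Section~\ref{sec:easy}. In Section~\ref{sec:hard} we derive the second part from a gap theorem, whose proof occupies Sections~\ref{sec:blocks}--\ref{sec:analysis}.

\subsection{When the Social Optimum is Fair}\label{sec:easy}
The argument is that of \cite{unfair,correa}, with the bound $\ell^*\ge\ell$ replaced by $\ell^*\ge\underline\gamma(\mc{L})\ell$.

\begin{proof}[Proof, first part of Theorem~\ref{thm:main}]
For $\ell\in\mc{L}$ and $x>0$ we have $\underline\gamma(\mc{L})\ell(x)\le\ell^*(x)\le\gamma(\mc{L})\ell(x)$. This includes the case $\ell(x)=0$, where $\ell$ vanishes on $[0,x]$ and so $\ell^*(x)=0$. The upper bound also holds at $x=0$. In a social optimum, let $\pi$ be a positive path and $\pi'$ any path of the same commodity. Since $\pi$ is shortest for the marginal costs and its edges have positive load,
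\[
\underline\gamma(\mc{L})\,\ell_\pi\le\sum_{e\in\pi}\ell_e^*(x_e)\le\sum_{e\in\pi'}\ell_e^*(x_e)\le\gamma(\mc{L})\,\ell_{\pi'}.
\]
The optimum is thus a $\Gamma(\mc{L})$-PNE, so it is feasible for all three problems.
\end{proof}

\subsection{Hardness Results}\label{sec:hard}
One reduction serves all three problems.

\begin{theorem}\label{thm:gap}
Let $1\le\theta<\Gamma(\mc{L})$. There are $\delta>0$ and $\ell_+,\ell_-\in\mc{L}$, possibly equal, with the following property. Given a rational $Z$ and a single commodity acyclic instance of bounded depth, with latencies in $\{\ell_+,\ell_-\}$ and an integer demand written in unary, it is NP-hard to distinguish between two cases.
\begin{description}
\item[YES:] There is a flow of cost at most $Z$ in which the latencies of any two positive paths are within a factor $\theta$, and which is a $\theta$-PNE if $\theta>1$.
\item[NO:] Every $(\theta+\delta)$-EF flow has cost greater than $(1+\delta)Z$.
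\end{description}
\end{theorem}

\begin{proof}[Proof, second part of Theorem~\ref{thm:main}]
The flow of the YES case is feasible for (P1), and for (P2) and (P3) if $\theta>1$. Every flow that is feasible for one of the problems is $(\theta+\delta)$-EF.
\end{proof}

The same argument applies to the variant of Jalota et al.~\cite{jalota}. The construction also gives the following corollary, proved at the end of Section~\ref{sec:analysis}.

\begin{corollary}\label{cor:minmax}
If $\Gamma(\mc{L})>1$, there is $\delta>0$ such that minimizing the maximum latency of a used path is NP-hard to approximate within $1+\delta$, in single commodity acyclic instances with latencies in $\mc{L}$.
\end{corollary}

We reduce from bounded three-dimensional matching, in the following form.

\begin{proposition}[Petrank~\cite{petrank}]\label{prop:3dm}
There is $\varepsilon>0$ for which the following is NP-hard. Given a family of triples on $3N$ elements, with each element in at most three triples, distinguish whether the family contains $N$ disjoint triples (a \emph{perfect matching}) or at most $(1-\varepsilon)N$ disjoint triples.
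\end{proposition}

We may assume that each element lies in some triple, since otherwise there is evidently no perfect matching. We add empty sets so that the family has exactly $3N$ members. By taking disjoint copies, we can make $N$ divisible by any fixed integer.

\smallskip\noindent\textbf{Outline.} Many direct links from the source to the sink turn the fairness condition into an absolute bound on the latency of used paths. Each element has a link that is cheap at the margin, but this bound limits its load. Each set has an outlet to the sink, through which its elements may leave. Keeping an outlet below its natural load lowers its latency and lets its elements carry more flow. The planner pays for this once per outlet and gains once per element, so it is best to group the elements in threes. Such a shared opening cost is the usual source of hardness in facility location (see, e.g., \cite{guha}). Our task is to create it from two arbitrary latency functions.

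\subsection{Links, Elements and Outlets}\label{sec:blocks}
Since $\theta<\Gamma(\mc{L})$, there are $\ell_+,\ell_-\in\mc{L}$ that have steepness $g_+$ and $g_-$ at some loads $u_+$ and $u_-$, with $g_+>\theta g_-$. Let $I$ be the open interval $(g_-,g_+)$. All its members exceed $1$.

A \emph{link} is an edge with latency $\alpha\ell_++\beta\ell_-$, where $\alpha,\beta\ge0$ are real. In Section~\ref{sec:network} we replace links by paths of ordinary edges. The first lemma lets us prescribe both the latency and the marginal cost of a link.

\begin{lemma}\label{lem:link}
If $b,c>0$ and $c/b\in I$, there are a link latency $\varphi$ and a load $u>0$ with $\varphi(u)=b$ and $\varphi^*(u)=c$. Moreover, $\varphi'(u)>0$.
\end{lemma}
\begin{proof}
Start with $\ell_-$ at load $u_-$ and raise the load to $\max\{u_-,u_+\}$. Then pass from $\ell_-$ to $\ell_+$ through convex combinations, and finally lower the load to $u_+$. The latency stays positive, so the steepness moves continuously from $g_-$ to $g_+$ and equals $c/b$ at some point. Scale the function at that point so that its value is $b$. Then $u\varphi'(u)=c-b>0$.
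\end{proof}

\noindent\textbf{Elements.} Fix $g$ such that $g$ and $\theta g$ lie in $I$. By Lemma~\ref{lem:link}, fix $\varphi$ and $u$ with $\varphi(u)=1$ and $\varphi^*(u)=g$, and let $A=1/\varphi'(u)$. For a parameter $\kappa>0$, define
\[
p=g+\kappa,\qquad Q(x)=px-x\varphi(x).
\]
Here $Q(x)$ is the saving from sending $x$ units over a link with latency $\varphi$ instead of paying $p$ per unit.

Near $u$, the function $\varphi$ has a continuously differentiable inverse $X$, with $X(1)=u$ and $X'(1)=A$. Choose $\rho=\rho(\kappa)>0$ so that $X$ is defined on $[1,1+\rho]$, with $0<X'\le2A$ there and $\varphi^*(X(1+\rho))<p$. For $b\in[1,1+\rho]$, let $W(b)=Q(X(b))$. The function $Q$ increases on $[0,X(1+\rho)]$, and $W'(b)=(p-\varphi^*(X(b)))X'(b)$. Therefore
\begin{equation}\label{eq:W}
Q(x)\le W(b)\ \text{ if }\varphi(x)\le b\text{ or }x=0,\qquad 0<W'(b)\le2A\kappa,\qquad W'(1)=A\kappa.
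\end{equation}

\noindent\textbf{Outlets.} An \emph{outlet} has parameters $\sigma>0$, $\tau\ge0$ and an integer $J\ge1$. It consists of one link with latency $\sigma\ell_+$, followed by $J$ parallel links with latency $\tau\ell_+$. The parallel links are omitted if $\tau=0$. When a load $y$ is split evenly among them, the outlet has latency
\[
h(y)=\sigma\ell_+(y)+\tau\ell_+(y/J).
\]
By convexity, its cost under any split is at least $yh(y)$. For a \emph{natural load} $y_0>0$, define
\[
q=h^*(y_0),\qquad \mu=1+h(y_0),\qquad \xi=\tau\ell_+(y_0/J),
\]
and define the penalty for running the outlet at load $y$ by
\[
B(y)=yh(y)-y_0h(y_0)-q(y-y_0)=\int_y^{y_0}\bigl(q-h^*(v)\bigr)\,dv\ \ge0 .
\]
If paths may have latency $\mu$ and $j$ elements share the penalty of one outlet, the best net saving per element is
\begin{equation}\label{eq:V}
V_j=\max_{0\le y\le y_0}\Bigl\{W\bigl(\mu-h(y)\bigr)-\frac{B(y)}{j}\Bigr\},\qquad j=2,3.
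\end{equation}
This is well defined when $\mu\le1+\rho$. The next lemma shows that sharing among three elements can be made strictly better than sharing among two.

\begin{lemma}\label{lem:param}
The parameters $\kappa,\sigma,\tau,J,y_0$ can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] We have $\mu+\xi<1+\rho$, and $\mu<\theta$ if $\theta>1$. The numbers $\theta(p+q)/\mu$ and $p/b$, for all $b\in[1,\mu]$, lie in $I$.
\item[(b)] The maximum $V_3$ is attained at a load $\hat y$ with $\hat y>3X(\mu-h(\hat y))$.
\item[(c)] We have $\varepsilon(V_3-V_2)>2A\kappa\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first choose $J$, $y_0$ and an auxiliary load $y_1\in[4u,y_0)$.

\emph{Case 1: $\ell_+^*$ is not eventually constant.} Let $J=1$ and $y_1=4u$. Pick a value of $\ell_+^*$ larger than $\ell_+^*(y_1)$, and let $y_0$ be the smallest load at which it is taken.

\emph{Case 2: $\ell_+^*$ is eventually constant.} Let $\bar u$ be the smallest load from which it is constant. Then $\bar u>0$, as otherwise $\ell_+$ would be constant, contrary to $g_+>1$. Let $y_1=\max\{4u,\bar u\}$, and take $J$ so large that $y_0=J\bar u$ exceeds $y_1$.

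In both cases $\ell_+^*(0)<\ell_+^*(y_0)$. So $\ell_+^*(y_0)$ exceeds the average $\ell_+(y_0)$, that is, $\ell_+'(y_0)>0$. Also, in both cases the function
\[
\bar B(y)=\int_y^{y_0}\bigl(\ell_+^*(y_0/J)-\ell_+^*(v/J)\bigr)\,dv
\]
is positive and decreasing on $[0,y_0)$, with $\bar B(y_0)=\bar B'(y_0)=0$. Fix $T$ with $T\bar B(y_1)>12A\ell_+(y_0)$. Set $\tau=0$ in Case~1 and $\tau=T\kappa\sigma$ in Case~2. We take $\kappa<1/T$ sufficiently small, and then $\sigma$ sufficiently small in terms of $\kappa$.

(a) As $\sigma\to0$, we have $\mu\to1$ and $q,\xi\to0$. So (a) holds for small $\sigma$, provided $\kappa$ is so small that $p$ and $\theta p$ lie in $I$.

(b) In Case~1, $B=\sigma\bar B$. In Case~2, $B\ge\tau\bar B$ on $[0,y_0]$, with equality on $[y_1,y_0]$ because $\ell_+^*$ is constant there. Thus $B\ge T\kappa\sigma\bar B$ on $[0,y_0]$ in both cases. Since $\tau\le\sigma$, we have $h(y_0)\le2\sigma\ell_+(y_0)$. For $y\le y_1$, \eqref{eq:W} now gives
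\[
W(\mu-h(y))-W(1)\le2A\kappa\,h(y_0)\le4A\kappa\sigma\ell_+(y_0)<B(y)/3 .
\]
The expression maximized in \eqref{eq:V} equals $W(1)$ at $y_0$. Hence both maxima are attained only in $(y_1,y_0]$. For small $\sigma$ we have $3X(\mu)<4u\le y_1$, which proves (b).

(c) Suppose that $F$ is continuous on $[y_1,y_0]$, that its left derivative at $y_0$ is negative, and that $c>0$. Then $F-c\bar B/2$ attains its maximum at a point below $y_0$, where $\bar B>0$. It follows that
\begin{equation}\label{eq:strict}
\max_{[y_1,y_0]}\bigl(F-c\bar B/3\bigr)-\max_{[y_1,y_0]}\bigl(F-c\bar B/2\bigr)>0 .
\end{equation}
In Case~1, take $F(y)=W(\mu-h(y))$, whose left derivative at $y_0$ is $-A\kappa\sigma\ell_+'(y_0)$, and $c=\sigma$. This gives $V_3>V_2$, which is (c) since $\xi=0$.

In Case~2, take $F(y)=A(\ell_+(y_0)-\ell_+(y))$ and $c=T$. The difference in \eqref{eq:strict} is then a number $\zeta>0$ that does not depend on $\kappa$ or $\sigma$. For fixed $\kappa$, the function $h/\sigma$ does not depend on $\sigma$. Since $W'(1)=A\kappa$, as $\sigma\to0$ we have
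\[
\frac{W(\mu-h(y))-W(1)}{\kappa\sigma}\ \longrightarrow\ F(y)+AT\kappa\bigl(\ell_+(\bar u)-\ell_+(y/J)\bigr)
\]
uniformly on $[y_1,y_0]$. The last term lies between $0$ and $AT\kappa\ell_+(\bar u)$, and $B/(\kappa\sigma)=T\bar B$ on this interval. Hence $V_3-V_2\ge\zeta\kappa\sigma/2$ when $\kappa$, and then $\sigma$, is small. On the other hand, $2A\kappa\xi=2AT\ell_+(\bar u)\kappa^2\sigma$, which is less than $\varepsilon\zeta\kappa\sigma/2$ for small $\kappa$.
\end{proof}

\subsection{The Network}\label{sec:network}
\textbf{Constants.} Fix the parameters of Lemma~\ref{lem:param}. Let $\hat b=\mu-h(\hat y)\in[1,\mu]$ and $\hat x=X(\hat b)$. By (a) and Lemma~\ref{lem:link}, there are link latencies $\varphi_0,\varphi_1,\varphi_2$ and loads $u_0,u_1,u_2$ with
\[
\begin{aligned}
\varphi_0(u_0)&=\mu/\theta, &\qquad \varphi_1(u_1)&=1, &\qquad \varphi_2(u_2)&=\hat b,\\
\varphi_0^*(u_0)&=p+q, & \varphi_1^*(u_1)&=p, & \varphi_2^*(u_2)&=p.
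\end{aligned}
\]
Let $m_1=2y_0/u_1$ and $m_2=(\hat y-3\hat x)/u_2$. By (b), $m_2>0$. By (a) and (c), we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
\mu+\xi+\eta\le1+\rho\qquad\text{and}\qquad \Delta:=3\varepsilon(V_3-V_2)-6A\kappa(\xi+\eta)>0 .
\end{equation}
For a positive integer $R$, let
\[
d=Ru_0+2y_0+\hat y,\qquad C=Ru_0\,\mu/\theta+(2y_0+\hat y)\mu .
\]
As $R\to\infty$, the ratio $C/d$ tends to $\mu/\theta$. We fix $R$ so that
\begin{equation}\label{eq:R}
\theta C/d<\mu+\eta .
\end{equation}

\noindent\textbf{Construction.} Let $M$ be a large integer, to be fixed later. Take an instance of Proposition~\ref{prop:3dm} in which $M$ divides $N$. The network has a source $s$, a sink $t$, two \emph{hubs} $r_1,r_2$, a node for each element $w$ and a node for each set $S$. They are joined by
\begin{enumerate}
\item $RN$ parallel \emph{direct links} from $s$ to $t$, with latency $\varphi_0$;
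\item for $i=1,2$, exactly $\lfloor Mm_i\rfloor N/M$ parallel \emph{hub links} from $s$ to $r_i$, with latency $\varphi_i$;
\item an \emph{element link} from $s$ to each $w$, with latency $\varphi$;
\item \emph{connectors} with latency $\ell_+/M$, from each hub to each $S$ and from each $w$ to each $S\ni w$;
\item an outlet from each $S$ to $t$.
\end{enumerate}
The demand is the integer $d_MN$, where $d_M=\lceil Md\rceil/M$. Both hubs can fill outlets at marginal cost $p$. Their latencies differ so that paths through outlets at the loads $y_0$ and $\hat y$ can be equally long.

Finally, we round both coefficients of every link up to multiples of $1/M$. After all latencies are multiplied by $M$, a link has latency $i\ell_++j\ell_-$ with integers $i,j$, and we realize it as a path of $i$ edges with latency $\ell_+$ and $j$ edges with latency $\ell_-$. The common factor $M$ affects neither fairness nor ratios of costs, so we leave it out of the analysis. We use two properties of the rounding. It never decreases a latency, and the rounded latencies converge to the original ones, uniformly on bounded intervals, as $M\to\infty$.

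\subsection{Analysis of the Reduction}\label{sec:analysis}
We begin with the case of a perfect matching. To make path latencies exactly equal in spite of the rounding, we obtain the flow from a potential.

\begin{lemma}\label{lem:yes}
There are numbers $\mu_M\to\mu$ and $C_M\to C$ such that the following holds for all large $M$. For every family with a perfect matching, the network has a flow of cost $C_MN$ in which the direct links have latency $\mu_M/\theta$ and all other positive paths have latency $\mu_M$. If $\theta>1$, this flow is a $\theta$-PNE.
\end{lemma}
\begin{proof}
Call the $N$ sets of the matching \emph{chosen}. A nonnegative vector $\bm v=(z,x,a_1,a_2)$ describes the flow that sends $z$ units over each direct link, $x$ units through each element to its chosen set, $a_1$ units through $r_1$ to each of the $2N$ sets that are not chosen, and $a_2$ units through $r_2$ to each chosen set. Loads are split evenly over parallel links. Every positive path is of one of these four types, and paths of the same type have the same latency. The demand is met if
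\begin{equation}\label{eq:demand}
Rz+3x+2a_1+a_2=d_M .
\end{equation}

Let $N\Phi_M(\bm v)$ be the equilibrium potential of this flow, with the terms of the direct links multiplied by $\theta$. The function $\Phi_M$ depends neither on $N$ nor on the family. Its partial derivatives are the latencies of the four types of paths, multiplied by $\theta R$, $3$, $2$ and $1$, respectively. As $M\to\infty$, it converges uniformly on bounded sets to the convex function
\[
\Phi(\bm v)=\theta R\int_0^{z}\!\varphi_0+3\int_0^{x}\!\varphi+m_1\int_0^{2a_1/m_1}\!\varphi_1+m_2\int_0^{a_2/m_2}\!\varphi_2+2\int_0^{a_1}\!h+\int_0^{3x+a_2}\!h .
\]
The vector $\hat{\bm v}=(u_0,\hat x,y_0,\hat y-3\hat x)$ is positive and satisfies \eqref{eq:demand} with $d$ in place of $d_M$. Moreover, $\nabla\Phi(\hat{\bm v})=\mu\,(R,3,2,1)$, so $\hat{\bm v}$ minimizes $\Phi$ under that constraint. It is the only minimizer: each variable has its own term among the first four, and that term is strictly convex near $\hat{\bm v}$.

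Let $\bm v_M$ minimize $\Phi_M$ over the nonnegative vectors that satisfy \eqref{eq:demand}. These minimizers are bounded, and $\Phi_M(\bm v_M)\le\Phi_M(d_M\hat{\bm v}/d)$. So every limit point minimizes $\Phi$ under the limiting constraint, and $\bm v_M\to\hat{\bm v}$. For large $M$ the vector $\bm v_M$ is therefore positive, and $\nabla\Phi_M(\bm v_M)=\mu_M(R,3,2,1)$ for some $\mu_M$. This gives the stated latencies. By continuity, $\mu_M\to\mu$ and the cost divided by $N$ tends to $C$.

Now let $\theta>1$. Every path other than a direct link starts with a hub link or an element link, whose latency tends to $1$ or to $\hat b\ge1$. Since $\mu/\theta<1$, the direct links are shortest paths for large $M$. The flow is then a $\theta$-PNE.
\end{proof}

The converse direction concerns arbitrary flows, with no symmetry.

\begin{lemma}\label{lem:no}
Suppose that the family contains at most $(1-\varepsilon)N$ disjoint triples. Then every flow whose used paths have latency at most $\mu+\eta$ costs at least $(C+\Delta)N$.
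\end{lemma}
\begin{proof}
Let $x_w$ be the load of the element link of $w$, and $y_S$ the load of the outlet of $S$. Define
\[
\omega_0=u_0(p+q-\mu/\theta),\quad \omega_1=u_1(p-1),\quad \omega_2=u_2(p-\hat b),\quad \omega=y_0\bigl(q-h(y_0)\bigr),
\]
which are nonnegative, and let $\Omega=R\omega_0+m_1\omega_1+m_2\omega_2+3\omega$.

\emph{Step 1: a lower bound on the cost.} A convex function lies above its tangents. So a direct link with load $z$ costs at least $(p+q)z-\omega_0$, and a link to hub $r_i$ with load $z$ costs at least $pz-\omega_i$. The element link of $w$ costs at least $px_w-Q(x_w)$, and the outlet of $S$ costs at least $qy_S-\omega+B(y_S)$. Connectors have nonnegative cost. The linear terms charge $p+q$ to each unit of flow, whatever its path. The demand is at least $dN$, and hub $r_i$ has at most $m_iN$ links. Summing the bounds gives
\begin{equation}\label{eq:lower}
SC\ge\bigl((p+q)d-\Omega\bigr)N-U,\qquad\text{where } U=\sum_wQ(x_w)-\sum_SB(y_S).
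\end{equation}

\emph{Step 2: an upper bound on $U$.} Let $\tilde y_S=\min\{y_S,y_0\}$. Since $B\ge0$ and $B(y_0)=0$, we have $B(y_S)\ge B(\tilde y_S)$. If $x_w>0$, choose a used path through $w$ and assign $w$ to the set $S$ on that path. The path contains the element link of $w$ and the first link of the outlet of $S$, so
\[
\mu+\eta\ge\varphi(x_w)+\sigma\ell_+(y_S)\ge\varphi(x_w)+h(\tilde y_S)-\xi .
\]
The number $\mu-h(\tilde y_S)+\xi+\eta$ lies in $[1,1+\rho]$ by \eqref{eq:eta}. Hence \eqref{eq:W} gives
\begin{equation}\label{eq:element}
Q(x_w)\le W\bigl(\mu-h(\tilde y_S)\bigr)+2A\kappa(\xi+\eta).
\end{equation}
If $x_w=0$, assign $w$ to any set $S$ that contains it. Then \eqref{eq:element} holds as well.

Let $j_S\le3$ be the number of elements assigned to $S$. By \eqref{eq:V} and $B\ge0$, the quantity $j_SW(\mu-h(\tilde y_S))-B(\tilde y_S)$ is at most $3V_3$ if $j_S=3$, and at most $j_SV_2$ otherwise. The sets with $j_S=3$ are disjoint triples, so at least $3\varepsilon N$ elements are assigned to other sets. As $V_2<V_3$, we obtain
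\begin{equation}\label{eq:U}
U\le3NV_3-3\varepsilon N(V_3-V_2)+6NA\kappa(\xi+\eta)=(3V_3-\Delta)N .
\end{equation}

\emph{Step 3: combining the bounds.} By the choice of $\hat y$,
\[
3V_3=3Q(\hat x)-B(\hat y)=3\hat x(p-\hat b)+\hat y\bigl(q-h(\hat y)\bigr)-\omega .
\]
We also have $m_1\omega_1=2y_0(p-1)$, $m_2\omega_2=(\hat y-3\hat x)(p-\hat b)$ and $\mu=1+h(y_0)=\hat b+h(\hat y)$. Hence
\[
\Omega+3V_3=Ru_0(p+q-\mu/\theta)+(2y_0+\hat y)(p+q-\mu)=(p+q)d-C .
\]
Together with \eqref{eq:lower} and \eqref{eq:U}, this gives $SC\ge(C+\Delta)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By \eqref{eq:R}, there is $\delta>0$ with
\[
(\theta+\delta)(1+\delta)^2C/d\le\mu+\eta\qquad\text{and}\qquad(1+\delta)^2C<C+\Delta .
\]
Fix a rational $C'$ with $C<C'<(1+\delta)C$, and let $Z=C'N$ (multiplied by $M$ in the final instance). Fix $M$ so large that Lemma~\ref{lem:yes} applies and $C_M\le C'$.

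Apart from the family, the construction uses only finitely many integers and rationals, and these depend only on $\mc{L}$ and $\theta$. It therefore runs in polynomial time and never evaluates a latency function. The network is acyclic and has bounded depth, and its size and demand are $O(N)$.

If the family has a perfect matching, Lemma~\ref{lem:yes} gives the YES case. Suppose that it has at most $(1-\varepsilon)N$ disjoint triples, and that some $(\theta+\delta)$-EF flow costs at most $(1+\delta)Z\le(1+\delta)^2CN$. Its shortest used path has latency at most the average latency, which is at most $(1+\delta)^2C/d$. So all its used paths have latency at most $\mu+\eta$. By Lemma~\ref{lem:no}, it costs at least $(C+\Delta)N>(1+\delta)^2CN$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minmax}]
Use the construction with $\theta=1$, so that $C=\mu d$. If there is a perfect matching, Lemma~\ref{lem:yes} gives a flow with maximum latency $\mu_M$. In the other case, Lemma~\ref{lem:no} shows that every flow has a used path of latency at least $\min\{\mu+\eta,\,(C+\Delta)/d_M\}$. As $M\to\infty$, these two bounds tend to $\mu$ and $\mu+\min\{\eta,\Delta/d\}$. A large fixed $M$ therefore gives a constant gap.
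\end{proof}

\section{Flow Design for Affine Latencies}\label{sec:design}
Theorem~\ref{thm:main} leaves room for approximation within a constant factor. Consider latencies $\ell_e(x)=a_ex+b_e$ with $a_e,b_e\ge0$, for which $\Gamma=2$. For $1\le\theta\le2$, Christodoulou et al.~\cite{cks} use the Nash equilibrium of the modified latencies $a_ex+b_e/\theta$, which is the solution of a convex quadratic program. They show that it costs at most $4/(\theta(4-\theta))$ times the social optimum.

For small $\theta$ we get a better guarantee by comparing this flow with the cheapest $\theta$-UNE instead. The proof combines two variational inequalities, as Cheng and Jiang~\cite{cheng} do for the unmodified equilibrium.

\begin{theorem}\label{thm:affine}
Consider a multi-commodity instance with affine latencies, and let $1<\theta\le4/3$. Every Nash equilibrium of the latencies $a_ex+b_e/\theta$ is a $\theta$-PNE of the original instance, and its cost is at most
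\[
\frac{1+\sqrt{1-1/\theta}}{\theta}\ \le\ \frac{32}{27}
\]
times the cost of any $\theta$-UNE.
\end{theorem}
\begin{proof}
Let $\bm x$ be the loads of such an equilibrium. Its positive paths are shortest for latencies that lie between $\ell_e/\theta$ and $\ell_e$, so it is a $\theta$-PNE. Let $\bm z$ be the loads of a $\theta$-UNE. Write $A_{xz}=\sum_ea_ex_ez_e$ and $B_x=\sum_eb_ex_e$, and similarly $A_{xx}$, $A_{zz}$ and $B_z$. Averaging the two equilibrium conditions over the paths of the two flows gives
\begin{equation}\label{eq:vi}
\theta A_{xx}+B_x\le\theta A_{xz}+B_z,\qquad SC(\bm z)=A_{zz}+B_z\le\theta(A_{xz}+B_x).
\end{equation}
Let $r=\sqrt{1-1/\theta}\in(0,1/2]$ and $y=\theta(1-r)$. Since $A_{zz}\ge2yA_{xz}-y^2A_{xx}$, the first inequality in \eqref{eq:vi} yields
\[
SC(\bm z)\ge(\theta-y^2)A_{xx}+(2y-\theta)A_{xz}+B_x .
\]
Here $2y-\theta\ge0$, and the second inequality says that $A_{xz}\ge SC(\bm z)/\theta-B_x$. Substituting and using $\theta(1-r^2)=1$, we get
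\[
2r\,SC(\bm z)\ge\frac{2r\theta}{1+r}\,A_{xx}+2r\theta\Bigl(1-\frac r2\Bigr)B_x\ge\frac{2r\theta}{1+r}\,SC(\bm x).
\]
Thus $SC(\bm x)$ is at most $(1+r)/\theta=(1+r)(1-r^2)$ times $SC(\bm z)$. This factor is largest at $r=1/3$, where it equals $32/27$.
\end{proof}

For $4/3\le\theta\le2$, the bound of \cite{cks} is at most $9/8$. Hence, for affine latencies, (P2) and (P3) can be approximated within $32/27\approx1.185$ for every $\theta\ge1$. Our bound is largest at $\theta=9/8$, where the guarantees that follow from \cite{cks} and \cite{cheng} are about $1.237$ and $1.264$.

\section{Conclusion}
For every class of standard latency functions, the spread decides the complexity of the three fair routing problems. From $\theta=\Gamma(\mc{L})$ upward, the fairness condition can be ignored. Below it, the problems are NP-hard to approximate within some constant, except for (P2) and (P3) at $\theta=1$, which ask for a Nash equilibrium. The following questions are not answered by our proofs.
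\begin{enumerate}
\item What is the best approximation ratio for single commodity instances, as a function of $\theta$? Even for affine latencies, we do not claim that the gap of Theorem~\ref{thm:gap} matches the bound of Theorem~\ref{thm:affine}.
\item Theorem~\ref{thm:gap} lets the algorithm exceed the tolerance by a small constant. How much additional tolerance is needed to match the cost of the cheapest $\theta$-UNE in polynomial time?
\item Our networks contain the incidence graph of the matching instance. Do the problems admit approximation schemes on planar or series-parallel networks?
\end{enumerate}

\end{document}
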